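# High-dimensional varying index coefficient quantile regression without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile regression describes heterogeneous effects through coefficients that change with a latent level. Its theory requires the regression surfaces to be ordered in that level, which for Gaussian regressors forces every slope to be constant across levels. We remove this requirement. The coefficients may trace a smooth curve without self-intersections, and the surfaces may be out of order at every covariate value. We show that the coefficients remain estimable at the rate of ordinary quantile regression, both as a process and at each interior level, over an arbitrary class of coefficient functions. The main tool is a stability inequality for log-concave designs whose constant does not depend on the dimension. For a varying index coefficient model with $k$ active regressors out of $d$, $s$-sparse loadings of length $p$ and links of smoothness $r$, the mean squared error is of order $k\{(\log d+s\log p)/n+n^{-2r/(2r+1)}\}$. This rate is already minimax when the surfaces do not cross.

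## 1. Introduction

Semiparametric quantile regression is used to learn how one group of covariates modifies the effect of another, and how this differs between individuals. A flexible choice is the varying index coefficient model (VICM) of Ma and Song [24], whose quantile version was introduced by Li and Lv [19]. For regressors $X=(1,X_2,\dots,X_d)^T$, $d\ge2$, and index variables $Z\in\mathbb R^p$, it reads

$$Q_\tau(Y\mid X,Z)=X^Tb_\tau(Z),\qquad b_\tau(z)=\big(m_{\tau,l}(z^T\beta_{\tau,l})\big)_{l=1}^d,\tag{1.1}$$

with unknown links $m_{\tau,l}$ and unit loading vectors $\beta_{\tau,l}$. For one level $\tau$, fixed $d$ and $p^3/n\to0$, Li and Lv study estimation, selection of loadings and identification of linear links.

The attraction of (1.1) is that links and loadings may change with $\tau$. However, if (1.1) holds at two levels $\tau<\tau'$, then $x^T\{b_{\tau'}(z)-b_\tau(z)\}\ge0$ on the conditional support of $X$. When $(X_2,\dots,X_d)$ has full conditional support, no slope can change at all. Example 2 of [19] meets this difficulty. It uses normal regressors and generates data from

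$$Y=X^Tb_U(Z),\qquad U\sim\mathrm{Uniform}(0,1)\text{ independent of }(X,Z).\tag{1.2}$$

This is a valid model, in which $b_u$ describes individuals of type $u$. But $u\mapsto X^Tb_u(Z)$ need not be increasing, so (1.1) fails. The reported bias of the first loading at $\tau=0.75$ is $0.082$ for $n=500$ and $0.080$ for $n=1500$, while its standard deviation halves. We ask whether level-dependent links and loadings can be recovered in such a model, and at what cost.

Fix $\mathcal T=[\tau_0,\tau_1]\subset[0,1]$ with $\tau_0<\tau_1$. For a function $q$ on $\mathcal T$, put

$$G_q(y)=\int_{\mathcal T}I\{q(u)\le y\}\,du,\qquad q^*(\tau)=\inf\{y:\tau_0+G_q(y)\ge\tau\}.$$

Thus $q^*$ is the increasing rearrangement of $q$. We study the model

$$Q_\tau(Y\mid X,Z)=q^*(\tau)\quad(\tau_0<\tau<\tau_1),\qquad q(u)=X^Tb_u(Z).\tag{1.3}$$

It covers (i) model (1.1) on $\mathcal T$, with arbitrary tails outside $\mathcal T$; (ii) model (1.2), when $\mathcal T=[0,1]$; and (iii) location-scale models whose scale changes sign, when $\tau_0+\tau_1=1$.

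The representation (1.2) has long accompanied quantile regression; see Koenker and Xiao [17]. Fan and Fan [9] drew attention to the dependence of its identification and estimation on monotonicity. Most later work either imposes monotonicity [3] or sorts the fitted values afterwards [7]. Sorting afterwards repairs the fitted quantiles, but leaves the fitted coefficients as they were.

Without monotonicity, and without $Z$, (1.2) is a random coefficient model, and estimating the law of the coefficients is a problem in tomography [2, 15, 21]. With bounded regressors, the minimax rates for densities of ordinary smoothness are logarithmic [13]. Even with all directions available, projections control a general measure only with a Hölder exponent that depends on the dimension [6, 30]. Linear bounds are known when one measure is discrete [27]. In high dimensions, the usual rates for sparse quantile regression assume a correct quantile model [1]. Those of Na, Yang, Wang and Kolar [26] for the VICM concern the conditional mean.

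We prove that losing monotonicity costs only a constant factor in mean squared error. The factor does not depend on $d$, on $p$, or on the class of coefficient functions. Three ideas are involved. First, every short piece of the coefficient curve is monotone in some directions, and a Fourier argument separates that piece from the rest. This follows the principle that singularities visible in limited-angle tomography are stably determined [28]. Second, the localization method of convex geometry [11, 22] reduces every log-concave design to one of bounded dimension. Third, subtracting the estimated contribution of distant levels turns estimation at one level into a median regression.

Section 2 gives the estimators and their general theory. Section 3 derives minimax rates in high dimensions, and Section 4 treats loadings and linear components. Section 5 contains two examples and Section 6 discusses limitations. Conditions and proofs are in the Appendix.

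## 2. Estimation of Coefficient Functions under Crossing

### 2.1. Estimation procedures

Let $(X_i,Z_i,Y_i)$, $1\le i\le n$, be independent observations from (1.3), with $n$ even. Write $\|\cdot\|$ for the Euclidean norm and $\|g\|_Z^2=E\|g(Z)\|^2$. Fix a known $L\ge1$. We call a curve $b:\mathcal T\to\mathbb R^d$ *regular* if its derivative is absolutely continuous,

$$\|b_u\|\le L,\qquad \int_{\mathcal T}\|\ddot b_u\|^2du\le L^2,\qquad \|b_u-b_v\|\ge|u-v|/L,\tag{2.1}$$

and its first coordinate at $\tau_1$ exceeds that at $\tau_0$ by at least $1/L$. The last inequality in (2.1) says that different types have different coefficients. The endpoint condition fixes the orientation, since reversing the curve leaves (1.3) unchanged. No linear combination of the coordinates needs to be monotone.

*Step 0.* Choose a class $\mathcal G$ of functions $g$ from the range of $Z$ to $\mathbb R^d$, with $\|g(z)\|\le L$. Let $\mathcal B$ consist of all $b$ such that $b_u\in\mathcal G$ for every $u$ and $u\mapsto b_u(z)$ is regular for every $z$.

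*Step 1.* Let $\rho_\tau(t)=t\{\tau-I(t\le0)\}$ and $\bar\tau=(\tau_0+\tau_1)/2$. For $q(u)=X^Tb_u(Z)$, define

$$\ell(b)=\int_{\mathcal T}\rho_\tau\{Y-q^*(\tau)\}\,d\tau=\int_{\mathcal T}\rho_{\bar\tau}\{Y-q(u)\}\,du-\frac14\iint_{\mathcal T^2}|q(u)-q(v)|\,du\,dv.\tag{2.2}$$

The two expressions agree because $\rho_\tau(t)=\rho_{\bar\tau}(t)+(\tau-\bar\tau)t$ and $\iint|q(u)-q(v)|=4\int(\tau-\bar\tau)q^*(\tau)\,d\tau$. Let $\hat b$ minimize the sample mean of $\ell$ over $\mathcal B$, to within $1/n$.

*Step 2.* To estimate one level $\tau$, compute $\hat b$ from the first half of the sample and put $\hat q(u)=X^T\hat b_u(Z)$. Take a small constant $\kappa>0$ with $I_\tau=[\tau-\kappa^3,\tau+\kappa^3]\subset\mathcal T$. Let $\omega$ be the indicator that $|\dot{\hat q}|\ge\kappa$ throughout $I_\tau$, and define

$$\ell_\tau(g)=\omega\Big[\rho_{\bar\tau}\{Y-X^Tg(Z)\}-\frac12\int_{\mathcal T\setminus I_\tau}|\hat q(u)-X^Tg(Z)|\,du\Big].\tag{2.3}$$

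Let $\check b_\tau$ minimize the mean of $\ell_\tau$ on the second half over $g\in\mathcal G$, to within $1/n$.

**Remark 2.1.** The loss (2.2) is not new. Without crossing it is the integrated check loss of Frumento and Bottai [12]. For $\mathcal T=[0,1]$ it is half the continuous ranked probability score [14], and sorting inside the loss has been used for prediction [8]. Our concern is whether it recovers $b$. In (2.3), the integral removes the levels outside $I_\tau$. What remains is one monotone branch with median $X^Tb_\tau(Z)$. The window does not shrink with $n$.

### 2.2. Theoretical properties

For curves $b,\tilde b$ and $x\in\mathbb R^d$, let

$$D(x;b,\tilde b)=\int_{\mathbb R}\{G_{x^Tb}(y)-G_{x^T\tilde b}(y)\}^2dy.$$

This measures the observable difference between the two curves at $x$.

**Theorem 2.1.** *Let $\Lambda$ be a log-concave law on $\mathbb R^d$ whose second moment matrix has eigenvalues in $[1/L,L]$. Then all regular curves $b,\tilde b$ satisfy*

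$$\int_{\mathcal T}\|b_u-\tilde b_u\|^2du\le C\int D(x;b,\tilde b)\,\Lambda(dx),$$

*where $C$ depends only on $L$ and $\mathcal T$.*

The law $\Lambda$ may have bounded support and may lie in the hyperplane $x_1=1$.

Let $\epsilon_i$ be independent random signs. We measure the size of $\mathcal G$ by a version of the offset Rademacher complexity [20],

$$\mathfrak R_n(\eta)=E\sup_{f\in\mathcal G-\mathcal G}\Big\{\frac1n\sum_{i=1}^n\epsilon_iX_i^Tf(Z_i)-\eta\|f\|_Z^2\Big\}.$$

**Theorem 2.2.** *Under conditions (C1)–(C2) in the Appendix, there are $C,\eta>0$, depending only on $L$ and $\mathcal T$, such that*

$$E\int_{\mathcal T}\|\hat b_u-b_u\|_Z^2\,du\le C\{\mathfrak R_n(\eta)+1/n\}.$$

**Theorem 2.3.** *Under (C1)–(C2), there is $\kappa_0=\kappa_0(L,\mathcal T)>0$ with the following property. If $\kappa\le\kappa_0$ and $I_\tau\subset\mathcal T$, then*

$$E\|\check b_\tau-b_\tau\|_Z^2\le C\{\mathfrak R_{n/2}(\eta)+1/n\},$$

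*where $C,\eta>0$ depend only on $L$, $\mathcal T$ and $\kappa$.*

**Remark 2.2.** The quantity $\mathfrak R_n$ involves one level only. It is the bound that the standard argument gives for ordinary quantile regression over $\mathcal G$ at a correctly specified level. Neither crossing nor the unknown dependence on $u$ adds a term, not even a logarithmic one.

**Remark 2.3.** Suppose that the conditional distribution function of $Y$ is only uniformly within $\varepsilon$ of one satisfying (1.3). Then inequality (A.4) acquires the term $-\varepsilon|t-t_0|$, and both proofs go through with $C\varepsilon^2$ added to the bounds.

## 3. Rates for High-dimensional Regressors and Loadings

Condition (C3) describes the sparse VICM. At most $k$ of the $d$ coefficients are nonzero, each loading has at most $s$ nonzero entries, and the links have $r$ bounded derivatives. The supports are unknown and may depend on the level. Put

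$$\gamma_n^2=\frac{\log d+s\log p}{n}+n^{-2r/(2r+1)}.$$

**Theorem 3.1.** *Under (C1)–(C2), the risks in Theorems 2.2 and 2.3 are at most*

*(i) $Cd/n$, if $\mathcal G$ consists of constant vectors;*

*(ii) $Ck\log d/n$, if it consists of constant vectors with at most $k$ nonzero entries;*

*(iii) $Ck\gamma_n^2$, if (C3) holds.*

**Theorem 3.2.** *Let $\mathcal T\subset(0,1)$, $2\le k\le\sqrt d$, $2\le s\le\sqrt p$ and $k\gamma_n^2\le1$. Let $L$ be large enough in terms of $\mathcal T$ and $r$. Over the models satisfying (C1)–(C3), every estimator has maximal risk at least $ck\gamma_n^2$, for either loss. This remains true if only models satisfying (1.1) on $\mathcal T$ are allowed.*

**Remark 3.1.** The minimax rates with and without crossing therefore coincide. Both $d$ and $p$ may grow almost exponentially in $n$. For fixed $d$, part (i) gives root-$n$ estimation of $b_\tau$ in the model $Y=X^Tb_U$ at every interior level.

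## 4. Identification of Loadings and Linear Components

Fix $\tau$ as in Theorem 2.3 and drop it from $m_{\tau,l}$ and $\beta_{\tau,l}$. Write the coordinates of $\check b_\tau$ as $\check m_l(z^T\check\beta_l)$. A constant link does not determine its loading, so we consider

$$\mathcal A=\Big\{l:\max_{|t|\le1/2}|\dot m_l(t)|\ge1/L\Big\}.$$

Let $N(m)$ be the distance in $L^2[-1/2,1/2]$ from $m$ to the affine functions.

**Theorem 4.1.** *Assume (C1)–(C4).*

*(i) After replacing $(\check m_l,\check\beta_l)$ by $(\check m_l(-\,\cdot),-\check\beta_l)$ where necessary,*

$$E\sum_{l\in\mathcal A}\Big\{\|\check\beta_l-\beta_l\|^2+\int_{-1/2}^{1/2}(\check m_l-m_l)^2\Big\}\le Ck\gamma_n^2.$$

*(ii) Let $\lambda_n/(\sqrt k\,\gamma_n)\to\infty$. Suppose that, for $l\in\mathcal A$, each $|\beta_{lj}|$ and each $N(m_l)$ is either zero or at least $2\lambda_n$. Then, with probability tending to one, for all $l\in\mathcal A$ and all $j$,*

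$$|\check\beta_{lj}|>\lambda_n\iff\beta_{lj}\ne0,\qquad N(\check m_l)\le\lambda_n\iff N(m_l)=0.$$

**Remark 4.1.** For bounded $k$, the loading rate in (i) is optimal when $s\log p$ dominates $\log d+n^{1/(2r+1)}$. This follows from family (c) in the proof of Theorem 3.2.

## 5. Illustration

**Example 1.** Let $X=(1,V)^T$ with $V$ uniform on $[-1,1]$. In (1.2) take $b_u=(\sin t,\cos t)^T$ with $t=\frac{3\pi}2(u-\frac12)$. This curve is regular. Since it covers more than half a circle, $x^Tb_u$ is not monotone for any $x\neq0$, so restricting the design cannot remove the crossing. At $b_{1/2}=(0,1)^T$, the population score of median regression for the slope is

$$E\{V\operatorname{sgn}(Y-V)\}=-\tfrac12E\{1-\cot^2(t/2)\}_+<0.$$

Median regression is therefore inconsistent for $b_{1/2}$, whereas $\check b_{1/2}$ has mean squared error $O(1/n)$.

**Example 2.** In Example 2 of [19], the first coefficient is $(u^{1/2}z_1+uz_2+2uz_3)/(5u+1)^{1/2}$. Restrict $U$ to $[a,1-a]$, rescaled to $[0,1]$, and $Z$ to $[a,1]^3$, for any small $a>0$. The derivative of this coefficient in $u$ is then bounded away from zero. The curves are regular and Theorem 3.1 applies. The unrestricted example is singular at both ends and is not covered.

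## 6. Concluding Remarks

Monotonicity is what makes the coefficient surfaces conditional quantiles. The results above show that it is not needed to estimate them at the usual rates.

Several limitations remain. The estimators solve nonconvex problems, and we give no polynomial-time algorithm. The constant in Theorem 2.1 comes from a compactness argument and is not explicit. The nonconstant regressors must be continuous, and regularity keeps the curve bounded on $\mathcal T$. Finally, we prove rates but not limit distributions. In particular, whether the loadings are root-$n$ estimable under crossing when $p$ is fixed is left open.

## Appendix: Regularity Conditions and Proofs

Unless stated otherwise, positive constants $c,C$ depend only on $L$, $\mathcal T$ and, where they occur, $r$ and $\kappa$. Suprema and estimators are assumed measurable. We write $P$ and $P_n$ for population and sample means.

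**(C1)** For almost every $z$ there are log-concave laws $\Lambda_z,\bar\Lambda_z$ on $\{x:x_1=1\}$ whose second moment matrices have eigenvalues in $[1/L,L]$, and
$$L^{-1}\Lambda_z\le P(X\in\cdot\mid Z=z)\le L\bar\Lambda_z.$$

**(C2)** Model (1.3) holds with $b\in\mathcal B$.

**(C3)** Let $p\ge2$, $1\le s\le p$, and let $r\ge2$ be an integer. Let $\mathcal S$ consist of the functions $m(z^T\beta)$ with $\beta$ an $s$-sparse unit vector and $\sup_{\mathbb R}|m^{(i)}|\le L$ for $0\le i\le r$. The class $\mathcal G$ consists of all $g$ with $\|g(z)\|\le L$, coordinates in $\mathcal S$, and at most $k$ nonzero coordinates. Also, $E\exp(|Z^Tv|/L)\le2$ for all $2s$-sparse unit vectors $v$.

**(C4)** For orthonormal $2s$-sparse $v,v'$, the density of $(Z^Tv,Z^Tv')$ is at least $1/L$ on the unit disc.

The laws in (C1) need not be known. In any dimension, (C1) holds for well-conditioned log-concave designs, such as Gaussian laws and uniform laws on convex bodies. For fixed $d$, it suffices that the conditional density of $(X_2,\dots,X_d)$ be bounded below on a ball and above by $Ce^{-c\|x\|}$, uniformly in $z$.

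We use three standard facts.

* **(F1)** Log-concave laws are closed under products, affine maps, weak limits and conditioning on convex sets. Each has a log-concave density on the affine hull of its support. The $L^i$ norm of any seminorm is at most $C_i$ times its $L^2$ norm, with $C_i$ free of the dimension [4].
* **(F2)** A log-concave density on $\mathbb R^j$ with mean zero and identity covariance is at least $c_j$ on the ball of radius $1/9$, and at most $C_je^{-c_j\|w\|}$ everywhere [16, 23].
* **(F3)** A real log-concave $\xi$ with $E\xi^2=1$ satisfies $P(|\xi|\le t)\le Ct$ [5].

In the first two lemmas, $W\subset\mathbb R^j$ is a ball, $W'$ is the concentric ball of half the radius, and $x=(1,w^T)^T$. Constants may depend on $j$ and $W$. Let $B$ be the closed ball of radius $L$ about the origin in $\mathbb R^{j+1}$. For a finite signed measure $\nu$ on $B$, put $\hat\nu(\xi)=\int e^{i\xi^T\theta}\nu(d\theta)$ and

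$$|\nu|_x^2=\int_{\mathbb R}\frac{|\hat\nu(tx)|^2}{1+t^2}dt,\qquad \|\nu\|_W^2=\int_W|\nu|_x^2\,dw,\qquad \|\nu\|_*=\sup_{\|f\|_{C^1(B)}\le1}|\nu(f)|.$$

Choose $R$ with $|x^T\theta|\le R$ for $w\in W$ and $\theta\in B$. Extension to $\mathbb R$, Fourier inversion and the Cauchy–Schwarz inequality give

$$\Big|\int f(x^T\theta)\,\nu(d\theta)\Big|\le C\|f\|_{H^1[-R,R]}\,|\nu|_x.\tag{A.1}$$

Taking $f(t)=\int_t^Rg$ and maximizing over the unit ball of $L^2[-R,R]$ yields

$$\int_{-R}^R\big(\nu\{\theta:x^T\theta\le y\}\big)^2dy\le C|\nu|_x^2.\tag{A.2}$$

**Lemma A.1.** *For every $\phi\in C_c^\infty(\mathbb R^{j+1})$ and $\eta>0$ there is $C_{\phi,\eta}$ such that, for all $\nu$,*

$$|\nu(\phi)|+\|\phi\nu\|_{W'}\le C_{\phi,\eta}\|\nu\|_W+\eta\|\nu\|_*.$$

*Proof.* For an integer $a\geq0$, the function $w\mapsto\int(x^T\theta)^a\,d\nu$ is a polynomial. Its coefficients are nonzero multiples of the moments of $\nu$ of order $a$. By (A.1), its $L^2(W)$ norm is at most $C_a\|\nu\|_W$. Hence $|\nu(\pi)|\le C_\pi\|\nu\|_W$ for every polynomial $\pi$.

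Polynomials are dense in $C^1(B)$. A finite net of polynomials therefore shows that, for every relatively compact $\mathcal K\subset C^1(B)$ and every $\eta'>0$,

$$\sup_{f\in\mathcal K}|\nu(f)|\le C_{\mathcal K,\eta'}\|\nu\|_W+\eta'\|\nu\|_*.\tag{A.3}$$

This bounds $\nu(\phi)$.

Let $\Gamma=\{tx:t\ne0,\ w\in W\}$, and define $\Gamma'$ from $W'$. Changing variables gives

$$\|\nu\|_W^2=\int_\Gamma|\hat\nu(\xi)|^2\varpi(\xi)\,d\xi,\qquad \varpi(\xi)=|\xi_1|^{-j}(1+\xi_1^2)^{-1}.$$

There is $c_0\in(0,1/2]$ such that $\xi\in\Gamma'$ and $\|\zeta\|\le c_0|\xi_1|$ imply $\xi+\zeta\in\Gamma$ and $\varpi(\xi)\le C\varpi(\xi+\zeta)$. Also,

$$\widehat{\phi\nu}(\xi)=\int\sigma(\zeta)\,\hat\nu(\xi+\zeta)\,d\zeta$$

for a Schwartz function $\sigma$ determined by $\phi$.

First consider $\xi\in\Gamma'$ with $|\xi_1|\ge T$, and split this integral at $\|\zeta\|=c_0|\xi_1|$. By Minkowski's inequality, the inner part has $L^2(\varpi)$ norm at most $C_\phi\|\nu\|_W$. In the outer part $\|\xi\|\le C\|\zeta\|$, so $|\hat\nu(\xi+\zeta)|\le C(1+\|\zeta\|)\|\nu\|_*$. That part is thus bounded pointwise by $C_\phi\|\nu\|_*$, and its norm is at most $C_\phi T^{-1/2}\|\nu\|_*$. Choose $T$ so that $C_\phi T^{-1/2}\le\eta/3$.

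For the remaining frequencies, apply (A.3) to $\{\phi(\theta)e^{i\xi^T\theta}:\xi\in\Gamma',\ |\xi_1|\le T\}$ with $\eta'$ small, and use $\int_{\Gamma'}\varpi<\infty$. ∎

**Lemma A.2.** *Let $b,\tilde b:\mathcal T\to\mathbb R^{j+1}$ satisfy (2.1) and $\|(b+\tilde b)_{\tau_1}-(b+\tilde b)_{\tau_0}\|\ge1/L$. Then*

$$\int_{\mathcal T}\|b_u-\tilde b_u\|^2du\le C\int_WD(x;b,\tilde b)\,dw.$$

*Proof.* Let $\mu_b$ be the image of Lebesgue measure on $\mathcal T$ under $b$. Put $\nu=\mu_b-\mu_{\tilde b}$ and $\varepsilon^2=\int\|b_u-\tilde b_u\|^2du$. Then $\|\nu\|_*\le\varepsilon$. Integration by parts and Plancherel's identity give $|\nu|_x^2\le2\pi D(x;b,\tilde b)$.

If the lemma fails, there is a sequence of pairs with $\varepsilon>0$ and $\|\nu\|_W=o(\varepsilon)$. We suppress its index. By Lemma A.1, every fixed $\phi\in C_c^\infty$ satisfies

$$|\nu(\phi)|+\|\phi\nu\|_{W'}=o(\varepsilon).$$

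*The limit.* By (2.1) and the Arzelà–Ascoli theorem, we may assume that both curves converge in $C^1$. The limits are injective and have nonvanishing derivatives. Since $\nu(\phi)\to0$, they have the same image measure. They therefore differ by a homeomorphism of $\mathcal T$ that preserves Lebesgue measure, which is the identity or the reflection. The endpoint hypothesis excludes the reflection. Call the common limit $b^\circ$.

*One branch.* Fix $u_0\in\mathcal T$ and write $J(a)=\mathcal T\cap[u_0-a,u_0+a]$. Since $\dot b^\circ_{u_0}\ne0$, there are a ball $W_0\subset W'$ and $0<\delta<\tau_1-\tau_0$ such that $x^T\dot b^\circ_u$ has one sign and is bounded away from zero for $w\in W_0$ and $u\in J(2\delta)$. Reflecting both parametrizations if necessary, which leaves $\nu$ unchanged, we take this sign positive. Eventually $q=x^Tb$ and $\tilde q=x^T\tilde b$ have derivatives in a fixed interval $[c',C']\subset(0,\infty)$ on $J(2\delta)$.

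By injectivity we can choose $\phi,\chi\in C_c^\infty$ as follows:

* $\phi=1$ near $b^\circ(J(\delta))$, and $\phi=0$ near $\{b^\circ_v:|v-u_0|\ge2\delta\}$;
* $\chi=1$ near $\{b^\circ_v:v\le u_0-\delta\}$, and $\chi=0$ near $\{b^\circ_v:v\ge u_0+\delta\}$.

Put $\Psi=\chi(1-\phi)$. Eventually, $\Psi=(1-\phi)I(v<u_0-\delta)$ along both curves.

Let $E_u=[q(u)\wedge\tilde q(u),\,q(u)\vee\tilde q(u))$, and let $\mathcal Y$ be the union of the $E_u$ over $u\in J(\delta/2)$. The lengths $|E_u|$ tend to zero uniformly. So, eventually, for every $y\in\mathcal Y$, both $q$ and $\tilde q$ are below $y$ on the left part of $J(2\delta)\setminus J(\delta)$ and above $y$ on its right part. Hence

$$A(y):=\int_{J(\delta)}[I\{q(v)\le y\}-I\{\tilde q(v)\le y\}]\,dv=(\phi\nu)\{x^T\theta\le y\}+\nu(\Psi),\qquad y\in\mathcal Y.$$

By (A.2), $\int_{W_0}\int_{\mathcal Y}A^2\,dy\,dw=o(\varepsilon^2)$.

*No cancellation within a branch.* The two sublevel sets in $A(y)$ are initial segments of $J(\delta)$, so they are nested. Thus $|A(y)|=\int_{J(\delta)}I(y\in E_v)\,dv$. Moreover, $|E_u\cap E_v|\ge|E_u|/2$ when $|u-v|\le|E_u|/(4C')$. Therefore, eventually,

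$$\int_{\mathcal Y}A^2dy\ge\int_{J(\delta/2)}\int_{J(\delta)}|E_u\cap E_v|\,dv\,du\ge\frac1{8C'}\int_{J(\delta/2)}\{x^T(b_u-\tilde b_u)\}^2du.$$

The matrix $\int_{W_0}xx^Tdw$ is positive definite, so $\int_{J(\delta/2)}\|b_u-\tilde b_u\|^2du=o(\varepsilon^2)$. Finitely many such intervals cover $\mathcal T$. This gives $\varepsilon^2=o(\varepsilon^2)$, a contradiction. ∎

The next lemma is a form of the localization theorem of Fradelizi and Guédon [11]. We include its short proof.

**Lemma A.3.** *Let $\Lambda$ be log-concave on $\mathbb R^d$, and let $f_1,\dots,f_K$ be continuous with at most quadratic growth. There is a log-concave law $\Lambda'$, with support of dimension at most $K+1$, such that $\Lambda'(f_i)=\Lambda(f_i)$ for all $i$.*

*Proof.* Put $f=(f_1,\dots,f_K,\|x\|^2)$. By (F1), the log-concave laws with the same integral of $f$ as $\Lambda$ have bounded fourth moments and form a weakly compact set. Choose $\Lambda'$ in this set whose mean $\bar x$ has maximal norm.

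Suppose its support has dimension at least $K+2$. On unit vectors $e$ parallel to its affine hull, the map

$$e\mapsto\int_{e^T(x-\bar x)>0}\{f-\Lambda'(f)\}\,d\Lambda'\in\mathbb R^{K+1}$$

is continuous and odd. By the Borsuk–Ulam theorem it has a zero. The conditional laws on the two corresponding half-spaces then belong to the same set. Their means are distinct and have $\bar x$ as a convex combination. One of them has norm larger than $\|\bar x\|$, a contradiction. ∎

**Proof of Theorem 2.1.** Write $\|v\|_\Lambda^2=\int(x^Tv)^2d\Lambda$. Divide $\mathcal T$ into $M=\lceil16L^6\rceil$ equal cells. Apply Lemma A.3 to

$$D(x;b,\tilde b),\quad\int\{x^T(b_u-\tilde b_u)\}^2du,\quad\int(x^T\ddot b_u)^2du,\quad\int(x^T\ddot{\tilde b}_u)^2du,$$

and to all products $(x^Tv)(x^Tv')$, where $v,v'$ are values of $b$ or $\tilde b$ at grid points. Continuity and linear growth of $D$ follow from identity (A.5) below. The number $K$ of functions depends only on $L$.

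Let $j=K+1$. The resulting $\Lambda'$ is the law of $A(1,w^T)^T$ for a $d\times(j+1)$ matrix $A$ and a log-concave $w\in\mathbb R^j$ with mean zero and identity covariance. If the support has smaller dimension, we add independent Gaussian coordinates to $w$ and zero columns to $A$. Then $\|A^Tv\|=\|v\|_{\Lambda'}$. This equals $\|v\|_\Lambda$ whenever $v$ is in the span of the grid values.

Let $b^M$ be the piecewise linear interpolant of $b$. In both seminorms $\|\cdot\|_\Lambda$ and $\|\cdot\|_{\Lambda'}$, the integral of the squared norm of $\ddot b$ is at most $L^3$. Hence $\dot b-\dot b^M$ has norm at most $L^{3/2}M^{-1/2}$ in both. The chords of $b^M$ have the same length in both. It follows that

$$\|A^T(b_u-b_v)\|\ge(L^{-3/2}-2L^{3/2}M^{-1/2})|u-v|\ge\frac{|u-v|}{2L^{3/2}},\qquad \|A^Tb_u\|\le2L^{3/2}.$$

The same holds for $\tilde b$. The vector $(b+\tilde b)_{\tau_1}-(b+\tilde b)_{\tau_0}$ lies in the span of the grid values, so its image under $A^T$ has norm at least $2L^{-3/2}$.

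Thus Lemma A.2 applies to $A^Tb$ and $A^T\tilde b$, with $2L^{3/2}$ in place of $L$. Taking $W$ to be the ball in (F2), we obtain

$$\int D\,d\Lambda=\int D\,d\Lambda'\ge c\int\|b_u-\tilde b_u\|_{\Lambda'}^2\,du=c\int\|b_u-\tilde b_u\|_\Lambda^2\,du\ge\frac cL\int\|b_u-\tilde b_u\|^2du.\qquad∎$$

**Lemma A.4.** *Let $\psi(t)=\psi(t;X,Z,Y)$ be 1-Lipschitz in $t$, with $\psi(0)=0$. For any uniformly bounded family $\{f_\theta\}$ and nonrandom $\pi(\theta)\geq0$,*

$$E\sup_\theta\big[(P-P_n)\psi\{X^Tf_\theta(Z)\}-2\pi(\theta)\big]\le2E\sup_\theta\Big[\frac1n\sum_i\epsilon_iX_i^Tf_\theta(Z_i)-\pi(\theta)\Big].$$

*Proof.* Introduce an independent copy of the sample, insert random signs, and split the supremum into two, each carrying one $\pi(\theta)$. Then apply, conditionally on the data, the contraction inequality [25]

$$E\sup_\theta\Big\{\sum_i\epsilon_i\psi_i(t_{i\theta})-a_\theta\Big\}\le E\sup_\theta\Big\{\sum_i\epsilon_it_{i\theta}-a_\theta\Big\},$$

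which holds for 1-Lipschitz $\psi_i$ and arbitrary numbers $a_\theta$. ∎

**Proof of Theorem 2.2.** Condition on $(X,Z)$, and let $F$ be the distribution function of $Y$. By (1.3), $F(y)\ge\tau_0+G_q(y)$ for $y>\min q$, and $F(y)\le\tau_0+G_q(y)$ for $y<\max q$. So, for $t_0$ in the range of $q$ and every real $t$,

$$\begin{aligned}E\{\rho_{\bar\tau}(Y-t)-\rho_{\bar\tau}(Y-t_0)\mid X,Z\}&=\int_{t_0}^t\{F(y)-\bar\tau\}\,dy\\&\ge\frac12\int_{\mathcal T}\{|t-q(v)|-|t_0-q(v)|\}\,dv.\end{aligned}\tag{A.4}$$

The formula $|a-a'|=\int\{I(a\le y)-I(a'\le y)\}^2dy$ gives the classical identity

$$\iint\{2|\tilde q(u)-q(v)|-|q(u)-q(v)|-|\tilde q(u)-\tilde q(v)|\}\,du\,dv=2\int(G_q-G_{\tilde q})^2dy.\tag{A.5}$$

For $\tilde b\in\mathcal B$, put $\tilde q(u)=X^T\tilde b_u(Z)$ and integrate (A.4) over $u$ with $t=\tilde q(u)$ and $t_0=q(u)$. By (2.2), (A.5), (C1) and Theorem 2.1 applied for each $z$,

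$$P\{\ell(\tilde b)-\ell(b)\}\ge\tfrac12E\,D\{X;b(Z),\tilde b(Z)\}\ge c_1\int\|\tilde b_u-b_u\|_Z^2\,du.$$

Let $S=E\int\|\hat b_u-b_u\|_Z^2du$. The definition of $\hat b$ gives

$$c_1S\le E(P-P_n)\{\ell(\hat b)-\ell(b)\}+1/n.$$

We bound the empirical process inside the integrals in (2.2), for fixed levels. For the single integral, apply Lemma A.4 with $f=g-b_u$, $g\in\mathcal G$, and $\pi=\eta\|f\|_Z^2$. After integration over $u$, its contribution is at most $2\eta S+2\mathfrak R_n(\eta)$.

For the double integral, apply the lemma with

$$f=(g-b_u)-(g'-b_v),\qquad\pi=\eta\|g-b_u\|_Z^2+\eta\|g'-b_v\|_Z^2.$$

The supremum on the right of the lemma separates into two. So the contribution is at most $\frac14\{4\eta S+4\mathfrak R_n(\eta)\}$. Altogether $c_1S\le3\eta S+3\mathfrak R_n(\eta)+1/n$. Take $\eta=c_1/6$. ∎

**Proof of Theorem 2.3.** Condition on the first half of the sample and, for now, on $Z=z$. For $g\in\mathcal G$ put

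$$f=g(z)-b_\tau(z),\qquad e=X^Tf,\qquad h_u=\hat b_u(z)-b_u(z),\qquad H^2=\int\|h_u\|^2du,$$

and $a_u=q(u)-q(\tau)$. By (A.4), the mean of $\ell_\tau(g)-\ell_\tau(b_\tau)$ given $X$ is at least

$$\omega M-\frac12\int_{\mathcal T\setminus I_\tau}|\Delta_u|\,du,$$

where

$$M=\frac12\int_{I_\tau}(|a_u-e|-|a_u|)\,du,\qquad\Delta_u=|a_u-e|-|a_u|-|a_u+X^Th_u-e|+|a_u+X^Th_u|.$$

*Distant levels.* Choose a subspace $V$, of dimension between 2 and 4, that contains the first coordinate vector, $b_u-b_\tau$, $f$ and $h_u$. Then $\Delta_u$ depends only on the projection $x$ of $X$ on $V$, and is positively homogeneous of degree one in $x$. It vanishes when $|a_u|>|e|+|X^Th_u|$. Hence

$$|\Delta_u|\le2\|x\|\,(\|f\|\wedge\|h_u\|)\,I\big\{|x^T(b_u-b_\tau)|\le2\|x\|(\|f\|\vee\|h_u\|)\big\}.$$

Under $\bar\Lambda_z$, the nonconstant regressors have bounded mean and covariance eigenvalues in $[1/L,L]$. By (F2), multiplying $x$ by an independent uniform variable on $[1,2]$ gives a vector with density at most $Ce^{-c\|x\|}$ on $V$. This multiplication does not decrease $|\Delta_u|$. A band of width $t$ about an equator of the unit sphere of $V$ has measure at most $Ct$. Polar coordinates and (C1) therefore give

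$$E|\Delta_u|\le C\frac{\|f\|\,\|h_u\|}{\|b_u-b_\tau\|}\le C\|f\|\,\|h_u\|,\qquad u\notin I_\tau.$$

*Errors in the weight.* Let $\zeta(u)=X^Th_u$ and $\mathcal E=\{\sup_{\mathcal T}|\dot\zeta|\ge\kappa\}$. The Gagliardo–Nirenberg inequality on $\mathcal T$ states that $\|\dot\zeta\|_\infty\le C\|\zeta\|_{L^2}^{1/4}\|\zeta\|_{H^2}^{3/4}$. Both norms on the right are seminorms in $X$. By (C1), the Cauchy–Schwarz inequality and (F1),

$$P(\mathcal E)\le CE\big(\|\zeta\|_{L^2}^2\|\zeta\|_{H^2}^6\big)\le CH^2.$$

*Nearby levels.* If $\omega=1$ and $\mathcal E$ fails, then $q$ is strictly monotone on $I_\tau$. Its median there is $q(\tau)$, so $M\ge0$. If also $|\dot q|\le R'$ on $I_\tau$, differentiation in $e$ gives

$$M\ge\int_0^{|e|}\min(t/R',\kappa^3)\,dt.$$

Let $\mathcal F$ be the event that $2\kappa\le|\dot q|\le R'$ on $I_\tau$ and $|e|\ge c'\|f\|$. Under $\Lambda_z$, (F3) gives $P\{|\dot q(\tau)|<3\kappa\}\le C\kappa$. Markov's inequality gives $P\{\int_{I_\tau}|\ddot q|>\kappa\}\le C\kappa^{1/2}$. Neither constant depends on $\kappa$. Using (F3) and Markov's inequality once more, we get $\Lambda_z(\mathcal F)\ge1/2$ for small $\kappa_0,c'$ and large $R'$.

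On $\mathcal F\setminus\mathcal E$ we have $\omega=1$ and $M\ge c\|f\|^2$, since $\|f\|\le2L$. Also $|M|\le|e|$ always. Therefore

$$E(\omega M)\ge c\|f\|^2P(\mathcal F)-E\{(c\|f\|^2+|e|)I_{\mathcal E}\}\ge c\|f\|^2-C\|f\|H.$$

Combining these bounds, applying Young's inequality and integrating over $z$, we find

$$P\{\ell_\tau(g)-\ell_\tau(b_\tau)\}\ge c_2\|g-b_\tau\|_Z^2-C\int\|\hat b_u-b_u\|_Z^2\,du.$$

The loss $\ell_\tau/2$ is 1-Lipschitz in $X^Tg(Z)$. By Lemma A.4, the expected empirical process on the second half, evaluated at $\check b_\tau$, is at most $4\eta E\|\check b_\tau-b_\tau\|_Z^2+4\mathfrak R_{n/2}(\eta)$. Take $\eta\le c_2/8$, and no larger than the value in Theorem 2.2. That theorem completes the proof. ∎

**Proof of Theorem 3.1.** The risks are bounded, so we may assume that the claimed rate is at most one. Put $\xi=n^{-1}\sum\epsilon_iX_i$. In (i), $\mathfrak R_n(\eta)\le E\|\xi\|^2/(4\eta)\le Cd/n$.

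By (C1) and (F2), each $X_l$ is conditionally subexponential. In (ii), Bernstein's inequality gives $\mathfrak R_n(\eta)\le2kE\max_l\xi_l^2/(4\eta)\le Ck\log d/n$.

For (iii), we first bound the bracketing entropy of $\mathcal S$. For each support $J$ of size $s$, take a $t/\sqrt s$-net of the unit sphere. Replacing $\beta$ by its nearest net point changes $m(z^T\beta)$ by at most $Lt\|z_J\|/\sqrt s$, which has $L^2$ norm at most $Ct$. For each net point the index has exponential tails, so the links have bracketing entropy at most $Ct^{-1/r}$ [29, Corollary 2.7.4]. Thus

$$\log N_{[\,]}(t,\mathcal S,\|\cdot\|_Z)\le C\{s\log(p/t)+t^{-1/r}\},\qquad t\le1.$$

The brackets may be truncated to $[-L,L]$. Define

$$S=\max_{l\le d}\ \sup\Big\{\Big|\frac1n\sum_i\epsilon_iX_{il}f(Z_i)\Big|:f\in\mathcal S-\mathcal S,\ \|f\|_Z\le\gamma_n\Big\}.$$

For a large constant $C_0$ and $|f|\le4L$, the variable $\varphi=\epsilon X_lf(Z)/C_0$ has Bernstein norm $\{2E(e^{|\varphi|}-1-|\varphi|)\}^{1/2}\le\|f\|_Z$. Brackets for $f$ give brackets for $\varphi$ after splitting by the sign of $\epsilon X_l$. Since $s\le p$, we have $s\log n\le C(s\log p+n^{1/(2r+1)})$. The bracketing integral up to $\gamma_n$, including the choice of $l$, is therefore $\mathcal J\le C\sqrt n\,\gamma_n^2$. Lemma 3.4.3 of [29] gives

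$$ES\le Cn^{-1/2}\mathcal J\{1+\mathcal J/(\sqrt n\,\gamma_n^2)\}\le C\gamma_n^2.$$

The Hoffmann-Jørgensen inequality [18, Theorem 6.20] then gives

$$(ES^2)^{1/2}\le C\big\{ES+n^{-1}(E\max_{i,l}X_{il}^2)^{1/2}\big\}\le C\{\gamma_n^2+\log(nd)/n\}\le C\gamma_n^2.$$

The class $\mathcal S-\mathcal S$ is closed under multiplication by numbers in $[0,1]$. So the signed average for any $f$ in it is at most $S(1+\|f\|_Z/\gamma_n)$. An element of $\mathcal G-\mathcal G$ has at most $2k$ nonzero coordinates. Hence

$$\mathfrak R_n(\eta)\le2kE\{S+S^2/(4\eta\gamma_n^2)\}\le Ck\gamma_n^2.$$

Replacing $n$ by $n/2$ changes only the constants. ∎

**Proof of Theorem 3.2.** Let $(X_2,\dots,X_d)$, $Z$ and $e$ be independent standard normal, and let $Y=\sum_{l\ge2}g_l(Z)X_l+e$. Then (1.1) holds, with the normal quantile function as first coefficient. The Kullback–Leibler divergence between two sample laws is $n\|g-g'\|_Z^2/2$.

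Form $k-1$ disjoint blocks of slopes, each of size at least $\sqrt d$, and allow one nonzero slope in each block. For a small constant $\alpha$, use one of the following families within a block.

* **(a)** $A=\log d$. The slope is the constant $\alpha(A/n)^{1/2}$ and its position varies.
* **(b)** $A=\lceil n^{1/(2r+1)}\rceil$. The slope is $\alpha A^{-r}\sum_{i=1}^Av_i\varphi(Az_1-i)$. Here $\varphi$ is a smooth bump supported in $(0,1)$, and $v$ ranges over a binary code with relative distance at least $1/4$.
* **(c)** $A=s\log p$. The slope is $k^{-1/2}\sin(z^T\beta)$, with $\beta=(\sqrt{1-t^2},\,tv^T/\sqrt{s-1})^T$ and $t^2=\alpha^2kA/n$. Here $v\in\{0,1\}^{p-1}$ has a single one in each of $s-1$ groups of size at least $\sqrt p$. The positions range over a code with relative distance at least $1/4$.

By the Gilbert–Varshamov bound, each family can be given cardinality $M\ge2$ with $\log M\ge cA$. In each, the squared distances lie between $c\alpha^2A/n$ and $C\alpha^2A/n$. For (c), this follows from $E\{\sin(Z^T\beta)\sin(Z^T\beta')\}=e^{-1}\sinh(\beta^T\beta')$. Since $k\gamma_n^2\le1$, all these models satisfy (C1)–(C3) for large $L$.

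Put independent uniform priors on the blocks. Fix one block and reveal the others. For small $\alpha$, Fano's inequality, or Pinsker's when $M=2$, bounds the average testing error away from zero. The Bayes risk for this block is therefore at least $c\alpha^2A/n$. Sum over the blocks and take the largest of the three values of $A$. The slopes do not depend on the level, so the bound holds at every level and after integration. ∎

**Proof of Theorem 4.1.** Fix $l\in\mathcal A$, drop this subscript, and put $\varepsilon=\|\check m(Z^T\check\beta)-m(Z^T\beta)\|_Z$. Choose the sign so that the angle $\vartheta$ between $\check\beta$ and $\beta$ is at most $\pi/2$. If $\vartheta>0$, write $\beta=\check\beta\cos\vartheta+v\sin\vartheta$, with $v$ a unit vector orthogonal to $\check\beta$.

Take $|t_0|\le1/2$ with $|\dot m(t_0)|\ge1/L$. In the plane of $\check\beta$ and $v$, consider the square with centre $t_0\beta$, sides parallel to these vectors, and half-side $1/(4L^2)$. It lies in the unit disc. Along $v$, the function $\check m(z^T\check\beta)$ is constant. In the same direction, $m(z^T\beta)$ is monotone on the square, with slope at least $\sin\vartheta/(2L)$ in absolute value. By (C4), $\varepsilon\ge c\sin\vartheta\ge c\|\check\beta-\beta\|/\sqrt2$.

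Since $m$ is Lipschitz, (C3) now gives $\|(\check m-m)(Z^T\check\beta)\|_Z\le C\varepsilon$. By (C4), the density of $Z^T\check\beta$ is bounded below on $[-1/2,1/2]$. Summing over $l$ and applying Theorem 3.1 proves (i).

By Markov's inequality, the sum in (i) is below $\lambda_n^2$ with probability tending to one. The functional $N$ is 1-Lipschitz and invariant under reflection, so (ii) follows. ∎
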